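\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\BN}{\mathbb N}
\newcommand{\BP}{\mathbb P}
\newcommand{\BR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\bX}{\mathbf X}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\TV}{d_{TV}}

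\title{A Short Proof of Near-Optimal Private Learning\\ of Mixtures of Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ashtiani, Majid and Narayanan~\cite{AMN24} showed that a mixture of $k$ arbitrary Gaussians in $\BR^d$ can be learned in total variation distance, under approximate differential privacy, from roughly $kd^2+k^{1.5}d^{1.75}+k^2d$ samples. We give a short proof of their theorem from textbook facts. The algorithm is one draw from an exponential mechanism, with a minimum distance score and a fixed penalty per component. The proof also gives more. It needs only $\tO\big(\frac{kd^2}{\alpha^2}+\frac{kd^2+k\log(1/\delta)}{\alpha\eps}\big)$ samples, which matches their lower bound in every dimension up to logarithmic factors, and it applies when the data distribution is only close to a mixture.
\end{abstract}

\section{Introduction}

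A \textbf{Gaussian mixture model} with $k$ components, or $k$-GMM, is a distribution $\sum_{i=1}^k w_i\cN(\mu_i,\Sigma_i)$ on $\BR^d$, where the weights are nonnegative and sum to $1$, and the $\Sigma_i$ are positive definite. In \emph{density estimation} one receives samples from such a distribution and must approximate it in total variation distance, $\TV(\cD,\cD')=\sup_B(\cD(B)-\cD'(B))$. Without privacy, error $\alpha$ costs $\widetilde\Theta(kd^2/\alpha^2)$ samples, with no assumptions on the parameters~\cite{ABH20}.

Privacy makes the lack of assumptions a real obstacle. Means and covariances range over a non-compact space, so there is no finite set of hypotheses to choose from in advance, and a set built from the samples may reveal them. The two requirements on the learner are as follows.

\begin{defn}[Learning GMMs]
An algorithm learns $k$-GMMs from $n$ samples with accuracy $\alpha$ and failure probability $\beta$ if, on $n$ independent samples from any $k$-GMM $\cD$, it returns a GMM $\tilde\cD$ with $\BP[\TV(\cD,\tilde\cD)>\alpha]\le\beta$. Unless specified, $\beta=1/3$.
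\end{defn}

\begin{defn}[Differential Privacy \cite{DMNS06,DKM06}]
Two datasets in $(\BR^d)^n$ are \emph{neighbors} if they differ in at most one point. An algorithm $\cA$ is $(\eps,\delta)$-DP if $\BP[\cA(\bX)\in O]\le e^\eps\,\BP[\cA(\bX')\in O]+\delta$ for all neighbors $\bX,\bX'$ and all measurable sets $O$ of outputs.
\end{defn}

As in~\cite{AMN24}, only the number of samples is at issue, and no limit is placed on computation.

\subsection{Results}

For a distribution $\cD$ on $\BR^d$, let $\OPT(\cD)$ be the infimum of $\TV(\cD,\cD^*)$ over $k$-GMMs $\cD^*$.

\begin{theorem}\label{thm:main}
Let $\alpha,\beta,\eps,\delta\in(0,1)$ and $k,d\in\BN$, and put $V=kd^2\log\frac{2kd}{\alpha\eps}$. There is an inefficient $(\eps,\delta)$-DP algorithm that, given
\[
n=O\left(\frac{V+\log(1/\beta)}{\alpha^2}+\frac{V+k\log(1/\delta)+\log(1/\beta)}{\alpha\eps}\right)
\]
independent samples from any distribution $\cD$ on $\BR^d$, returns a $k$-GMM $\tilde\cD$ such that $\TV(\cD,\tilde\cD)\le3\,\OPT(\cD)+\alpha$ with probability at least $1-\beta$.
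\end{theorem}

Take $\OPT(\cD)=0$ and $\beta=1/3$, and apply $y\le1+y^{1.5}$ to $y=k\log(1/\delta)$. This yields the main theorem of Ashtiani, Majid and Narayanan over its whole range of parameters.

\begin{corollary}[{\cite[Theorem 1.4]{AMN24}}]\label{cor:amn}
For all $\alpha,\eps,\delta\in(0,1)$ and $k,d\in\BN$, some $(\eps,\delta)$-DP algorithm learns $k$-GMMs on $\BR^d$ with accuracy $\alpha$ from $n$ samples, where
\[
n=\tO\left(\frac{kd^2}{\alpha^2}+\frac{kd^2+d^{1.75}k^{1.5}\log^{0.5}(1/\delta)+k^{1.5}\log^{1.5}(1/\delta)}{\alpha\eps}+\frac{k^2d}{\alpha}\right).
\]
\end{corollary}

The case $d=1$ of Theorem~\ref{thm:main} also gives their univariate bound \cite[Theorem 1.5]{AMN24}, for which they use a second algorithm. They further prove that $\widetilde\Omega\big(\frac{kd^2}{\alpha^2}+\frac{kd^2+k\log(1/\delta)}{\alpha\eps}\big)$ samples are necessary when $k\ge2$, $\alpha$ and $\eps$ are below a small constant, and $\delta\le(\alpha\eps/d)^{O(1)}$ \cite[Theorem 1.6]{AMN24}. In that range Theorem~\ref{thm:main} is therefore optimal up to logarithmic factors.

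Our proof takes three things from the literature: the number of cells in a hyperplane arrangement, the Vapnik--Chervonenkis inequality, and Pinsker's inequality applied to two Gaussians.

\subsection{Related work}

Private learning of unbounded mixtures was first achieved for axis-aligned Gaussians~\cite{AAL21}, and then for general ones with roughly $k^2d^4$ samples~\cite{AAL24}, later also agnostically~\cite{AAL25}. A recent reduction shows that every learnable class of distributions is privately learnable~\cite{AAB26}. For GMMs its bounds are at least quadratic in $kd^2$, so it does not imply Corollary~\ref{cor:amn}.

The closest work is~\cite{AMN24}, which contains the only earlier proof of Corollary~\ref{cor:amn} that we know of. That proof locates the components crudely, one at a time. It uses a robust Gaussian estimator with spectral and Frobenius guarantees, sample compression, volume estimates for sets of covariances, and the robustness-to-privacy conversion of~\cite{HKMN23}. It then joins the $k$ rounds by advanced composition and refines the result by private hypothesis selection. Our proof has a single stage and needs none of that localization machinery.

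Several of our ingredients have clear ancestors. The score is a variant of the minimum distance estimator~\cite{Yat85,DL01}. Scores of this kind were combined with the exponential mechanism~\cite{MT07} in~\cite{BKSW19,AAK21}. These two papers also developed locally small covers, and our net of Gaussians follows~\cite{AAK21}. Mixtures have no such cover~\cite{AAL21}, and covering the components instead is an idea from~\cite{AAL24}. Our selection lemma extends the choosing mechanism of~\cite{BNS13} and, most directly, the sparse selection algorithm of~\cite{GKM20}. The latter runs the exponential mechanism on a data-dependent list together with a heavily weighted null answer, which is essentially our case $k=1$. Penalizing model size is standard in statistics~\cite{BC91}, as are replacing Scheff\'e sets by simpler sets~\cite{CDSS14} and bounding growth functions through sign patterns~\cite{GJ95}. See~\cite{CL26} for recent non-private work on minimum distance estimators for mixtures.

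What we believe is new is the deletion condition in Lemma~\ref{lem:select}, together with a score that satisfies it because its tests depend on the number of components.

\section{Technical overview and roadmap}

\subsection{Overview of Theorem~\ref{thm:main}}

\paragraph{A first attempt:}
Fix a fine net of all Gaussians, and consider the mixtures $P$ of net elements with discretized weights. Write $\bX(T)$ for the fraction of data points in a set $T$. Score $P$ by the largest value of $n(\bX(T)-P(T))$ over a fixed class of test sets $T$. This score has sensitivity $1$, and for suitable tests a low score implies accuracy. However, the net is infinite, so the exponential mechanism cannot be normalized.

\paragraph{A finite list:}
Each Gaussian has nearly all of its mass in an ellipsoid. Call the difference of two such ellipsoids a \emph{hole}, and discard a Gaussian if nearly all of its mass lies in a hole that contains no data. If two surviving Gaussians have the same data points in their ellipsoids, then each gives noticeable mass to the other's ellipsoid, so they agree up to polynomial factors. Ellipsoids cut out only $n^{O(d^2)}$ subsets of the data. Hence only $M=n^{O(d^2)}$ net elements survive, on every dataset.

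\paragraph{Hiding the list:}
We run the exponential mechanism on mixtures of survivors, and multiply the sampling weight by about $\delta/M$ for each component used. Suppose that deleting a discarded Gaussian from a mixture can barely raise its score. A Gaussian that survives on $\bX$ but not on a neighbor $\bX'$ is then nearly useless on $\bX$ too, by sensitivity. It still pays the penalty, so it is used with probability $O(\delta/M)$. A union bound shows that the difference between the two lists costs only $\delta$ in privacy.

\paragraph{Making deletion cheap:}
We allow mixtures of total weight below $1$, and test a mixture with $j$ components on sets from which $j$ holes have been removed. A mixture with one extra component thus faces tests with one extra hole. If that component was discarded, the extra hole can remove nearly all of its mass and no data, which cancels its benefit.

\paragraph{Putting everything together:}
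The $k$ penalties cost $O(k\log(M/\delta)/\eps)$ in score, and this must be at most about $\alpha n$. The tests cut out $n^{O(kd^2)}$ subsets of the data, so their empirical masses are accurate once $n$ is about $kd^2/\alpha^2$. These two requirements give the two terms of Theorem~\ref{thm:main}.

\subsection{Roadmap}

Appendix~\ref{sec:prelim} states the three standard facts. Appendix~\ref{sec:select} proves the selection lemma, which does not involve Gaussians. Appendix~\ref{sec:gmm} defines the algorithm and proves Theorem~\ref{thm:main}.

\appendix

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural and implied constants are universal. For an integrable function $f$ we write $f(B)=\int_Bf$, and we identify a Gaussian with its density. The \emph{trace} of a set $B$ on a dataset $\bX=(X_1,\dots,X_n)$ is $\{i:X_i\in B\}$, and $\bX(B)$ is the size of the trace divided by $n$.

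The first fact is the usual bound $\sum_{i\le D}\binom mi\le(m+1)^D$ on the cells of a hyperplane arrangement.

\begin{fact}[{see \cite[Section 6.1]{Mat02}}]\label{fact:cells}
If $f_1,\dots,f_m$ are affine functions on $\BR^D$, then the set $\{i:f_i(z)\ge0\}$ takes at most $(m+1)^D$ values as $z$ ranges over $\BR^D$.
\end{fact}

A quadratic polynomial on $\BR^d$ has at most $3d^2$ coefficients, and its value at a fixed point is linear in them. So ellipsoids have at most $(n+1)^{3d^2}$ traces on any $n$ points.

\begin{fact}[Vapnik--Chervonenkis; {\cite[Theorem 12.5]{DGL96}}]\label{fact:vc}
Let $\cT$ be a countable class of Borel sets with at most $N$ traces on any $n$ points. If $\bX$ consists of $n$ independent samples from $\cD$, then for all $t>0$,
\[\BP\Big[\sup_{T\in\cT}|\bX(T)-\cD(T)|>t\Big]\le8Ne^{-nt^2/32}.\]
\end{fact}

\begin{fact}\label{fact:tv}
If $\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F$ and $\|\Sigma^{-1/2}(\mu'-\mu)\|_2$ are both at most $t\le1/2$, then $\TV(\cN(\mu',\Sigma'),\cN(\mu,\Sigma))\le t$.
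\end{fact}

\begin{proof}
Let $y_1,\dots,y_d$ be the eigenvalues of the matrix in the first norm. The KL divergence is $\frac12\sum_i(y_i-\log(1+y_i))+\frac12\|\Sigma^{-1/2}(\mu'-\mu)\|_2^2$. This is at most $t^2$, because $y-\log(1+y)\le y^2$ for $|y|\le1/2$. Now apply Pinsker's inequality, $\TV\le\sqrt{\mathrm{KL}/2}$.
\end{proof}

\section{Private Selection from a Data-Dependent List}\label{sec:select}

In this section we show how to select up to $k$ items at once from an infinite universe, provided that on each dataset all items outside a short list are nearly useless. Lower scores are better.

\begin{lemma}\label{lem:select}
Let $\cU$ be a countable set, and let $\cP$ be a nonempty family of subsets of $\cU$ of size at most $k$, closed under taking subsets. Let $M\ge1$ and $\eps,\delta\in(0,1)$. Suppose each dataset $\bX$ determines real scores $\cS(P,\bX)$ for $P\in\cP$ and a list $L(\bX)\subseteq\cU$, such that for all $P$ and $\bX$:
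\begin{itemize}
\item (Sensitivity) $|\cS(P,\bX)-\cS(P,\bX')|\le1$ for every neighbor $\bX'$ of $\bX$.
\item (Deletion) $\cS(P\setminus\{u\},\bX)\le\cS(P,\bX)+1$ for every $u\in P\setminus L(\bX)$.
\item (List size) $|L(\bX)|\le M$.
\end{itemize}
Put $\lambda=\delta/(10M)$. Sample $\hat P$ among the $P\in\cP$ with $P\subseteq L(\bX)$, with probability proportional to
\begin{equation}\label{eq:weight}
W_\bX(P)=\lambda^{|P|}\,e^{-\eps\cS(P,\bX)/2}.
\end{equation}
This mechanism is $(\eps,\delta)$-DP. Moreover, for every $\bX$, $P^*\in\cP$ and $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
\cS(\hat P,\bX)\le\cS(P^*,\bX)+k+\frac2\eps\left(k\log\frac{10M}{\delta}+\log\frac2\beta\right).
\]
\end{lemma}

\begin{proof}
The family we sample from is finite and contains $\emptyset$, so the mechanism is well defined. Write $\BP_\bX$ for its output distribution.

\emph{Privacy.} Let $\bX,\bX'$ be neighbors and let $u\in L(\bX)\setminus L(\bX')$. For every $P\in\cP$ containing $u$, sensitivity and deletion on $\bX'$ give
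\[
\cS(P\setminus\{u\},\bX)\le\cS(P\setminus\{u\},\bX')+1\le\cS(P,\bX')+2\le\cS(P,\bX)+3.
\]
Since $e^{3\eps/2}\le5$, we get $\BP_\bX[\hat P=P]\le5\lambda\,\BP_\bX[\hat P=P\setminus\{u\}]$. The sets $P\setminus\{u\}$ are distinct, so summing over $P$ gives $\BP_\bX[u\in\hat P]\le5\lambda$. Let $\cC=\{P\in\cP:P\subseteq L(\bX)\cap L(\bX')\}$. A union bound over $u$ shows $\BP_\bX[\cC]\ge1-\delta/2$, and by symmetry $\BP_{\bX'}[\cC]\ge1-\delta/2$.

Let $\pi$ and $\pi'$ be $\BP_\bX$ and $\BP_{\bX'}$ conditioned on $\cC$. The weights $W_\bX$ and $W_{\bX'}$ agree within a factor $e^{\eps/2}$, and so do their sums over $\cC$. Hence $\pi\le e^\eps\pi'$. For every $O\subseteq\cP$,
\[
\BP_\bX[O]\le\pi(O)+\tfrac\delta2\le(1-\tfrac\delta2)\pi(O)+\delta\le e^\eps(1-\tfrac\delta2)\pi'(O)+\delta\le e^\eps\,\BP_{\bX'}[O]+\delta.
\]

\emph{Accuracy.} Put $s=\cS(P^*,\bX)+k$. By at most $k$ deletions, $P^*\cap L(\bX)$ has score at most $s$. The normalizing sum is therefore at least $\lambda^ke^{-\eps s/2}$. Also $\sum_{P\subseteq L(\bX)}\lambda^{|P|}\le(1+\lambda)^M\le2$, so the outputs with score above $s+t$ have total weight at most $2e^{-\eps(s+t)/2}$. Their probability is at most $2\lambda^{-k}e^{-\eps t/2}$, which equals $\beta$ for $t=\frac2\eps(k\log\frac1\lambda+\log\frac2\beta)$.
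\end{proof}

\section{Learning the Mixture}\label{sec:gmm}

In this section we choose the score and the list, check the conditions of Lemma~\ref{lem:select}, and prove Theorem~\ref{thm:main}. We assume throughout that $n\ge\max(2d,k)$.

\subsection{Algorithm}

\paragraph{Candidates:}
Fix a maximal set $\cG$ of Gaussians on $\BR^d$ whose pairwise total variation distances exceed $1/n$. By maximality, every Gaussian is within $1/n$ of a member of $\cG$. Since $L^1(\BR^d)$ is separable, $\cG$ is countable. Let
\[\cU=\big\{wg:\ g\in\cG,\ w\in\{\tfrac1n,\tfrac2n,\dots,1\}\big\}.\]
A \emph{candidate} is a set $P\subseteq\cU$ of at most $k$ functions whose weights $w$ sum to at most $1$. The family $\cP$ of candidates is closed under taking subsets. We write $P(x)=\sum_{u\in P}u(x)$ for a point $x$, and $P(B)=\sum_{u\in P}u(B)$ for a set $B$.

\paragraph{The list:}
For a Gaussian $g=\cN(\mu,\Sigma)$, let $E_g=\{x:\|\Sigma^{-1/2}(x-\mu)\|_2\le n\}$. By Markov's inequality,
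\begin{equation}\label{eq:mass}
g(E_g)\ge1-\frac d{n^2}\ge1-\frac1{2n}.
\end{equation}
A \emph{hole} is a set $E_g\setminus E_{g'}$ with $g,g'\in\cG$. We call $g\in\cG$ \emph{plausible} for $\bX$ if every hole $H$ with $g(H)\ge1-1/n$ contains a point of $\bX$. The list is
\begin{equation}\label{eq:list}
L(\bX)=\{wg\in\cU:\ g\text{ is plausible for }\bX\}.
\end{equation}

\paragraph{The score:}
For candidates $P,Q$, let $F(x)=\max_{u\in P\cup Q}u(x)$ and
\[
A_{P,Q}=\bigg\{x:\ \sum_{u\in P}\Big\lfloor\frac{n\,u(x)}{F(x)}\Big\rfloor>\sum_{u\in Q}\Big\lfloor\frac{n\,u(x)}{F(x)}\Big\rfloor\bigg\}.
\]
(If $P=Q=\emptyset$, take $F=0$ and $A_{P,Q}=\emptyset$.) This is the Scheff\'e set $\{x:P(x)>Q(x)\}$, rounded so that its traces are easy to count. For $0\le j\le k$, define the class of \emph{tests}
\[
\cT_j=\big\{A_{P,Q}\setminus(H_1\cup\dots\cup H_j):\ P,Q\in\cP\text{ and }H_1,\dots,H_j\text{ are holes}\big\}.
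\]
The empty set is a hole, so $\cT_0\subseteq\cT_1\subseteq\dots\subseteq\cT_k$. The score of a candidate is
\begin{equation}\label{eq:score}
\cS(P,\bX)=n\cdot\sup_{T\in\cT_{|P|}}\big(\bX(T)-P(T)\big).
\end{equation}
Candidates, holes and tests do not depend on the data. There are countably many of each, so all the quantities above are measurable in $\bX$.

\paragraph{Pseudocode:} The complete learner is Algorithm~\ref{alg:main}.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{\textsc{Learn-Mixture}$(\bX,k,\eps,\delta)$}\label{alg:main}
Set $M\leftarrow n^{39d^2}$ and $\lambda\leftarrow\delta/(10M)$, and define $L$ and $\cS$ by \eqref{eq:list} and \eqref{eq:score}.\;
Sample a candidate $\hat P\subseteq L(\bX)$ with probability proportional to \eqref{eq:weight}.\;
Return the mixture $\tilde\cD$ with density $\hat P(x)/\hat P(\BR^d)$, or $\tilde\cD=\cN(0,I)$ if $\hat P=\emptyset$.\;
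\end{algorithm}

\subsection{Analysis}

The score has sensitivity at most $1$, because each count $n\bX(T)$ does. The next two lemmas give the other two conditions of Lemma~\ref{lem:select}. Both hold for arbitrary datasets.

\begin{lemma}[Deletion]\label{lem:delete}
If $P\in\cP$ and $u\in P\setminus L(\bX)$, then $\cS(P\setminus\{u\},\bX)\le\cS(P,\bX)+1$.
\end{lemma}

\begin{proof}
Put $P'=P\setminus\{u\}$. Since $u\notin L(\bX)$, some hole $H$ contains no data point and has $u(\BR^d\setminus H)\le1/n$. For any $T\in\cT_{|P'|}$, the set $T\setminus H$ belongs to $\cT_{|P|}$. It satisfies $\bX(T\setminus H)=\bX(T)$ and $P(T\setminus H)\le P'(T)+1/n$. Hence $n(\bX(T)-P'(T))\le\cS(P,\bX)+1$.
\end{proof}

\begin{lemma}[List size]\label{lem:list}
For every dataset $\bX$ of size $n$, we have $|L(\bX)|\le n^{39d^2}$.
\end{lemma}

\begin{proof}
Group the plausible Gaussians $g$ by the trace of $E_g$ on $\bX$. There are at most $(n+1)^{3d^2}$ groups. Fix a group and one member $g_0$, and let $g$ be any member. The hole $E_g\setminus E_{g_0}$ contains no data point, so its mass under $g$ is below $1-1/n$. The same holds with $g$ and $g_0$ exchanged. By \eqref{eq:mass},
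\begin{equation}\label{eq:overlap}
g(E_g\cap E_{g_0})>\frac1{2n}\qquad\text{and}\qquad g_0(E_g\cap E_{g_0})>\frac1{2n}.
\end{equation}

An affine change of coordinates preserves \eqref{eq:overlap} and total variation distances, so we may take $g_0=\cN(0,I)$. Write $g=\cN(\mu,\Sigma)$, and let $v$ be a unit eigenvector of $\Sigma$ with eigenvalue $\sigma^2$. The projections of $E_{g_0}$ and $E_g$ onto $v$ are intervals of lengths $2n$ and $2n\sigma$. The projections of $g_0$ and $g$ have densities at most $1/2$ and $1/(2\sigma)$. Thus $g(E_{g_0})\le n/\sigma$ and $g_0(E_g)\le n\sigma$, and \eqref{eq:overlap} gives $n^{-3}\le\sigma\le n^3$. The two ellipsoids intersect, so $\|\mu\|_2\le n+n^4$. Every member of the group therefore satisfies
\[n^{-6}I\preccurlyeq\Sigma\preccurlyeq n^6I\qquad\text{and}\qquad\|\mu\|_2\le n^6.\]

Round each entry of $\mu$ and $\Sigma$ down to a multiple of $n^{-8}$. There are at most $(2n^{14}+1)^{2d^2}$ possible results. For two members with the same result, both norms in Fact~\ref{fact:tv} are at most $n^6\cdot dn^{-8}\le1/(2n)$. The two are then within total variation distance $1/(2n)$, so they are equal by the definition of $\cG$. Counting groups, roundings and weights,
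\[|L(\bX)|\le(n+1)^{3d^2}\cdot(2n^{14}+1)^{2d^2}\cdot n\le n^{6d^2+32d^2+1}\le n^{39d^2}.\qedhere\]
\end{proof}

For accuracy we need the tests to detect the difference between any two candidates, and to have few traces.

\begin{lemma}[Tests]\label{lem:tests}
The following hold.
\begin{enumerate}
\item For all $P,Q\in\cP$ and all Borel sets $B$, we have $P(B)-Q(B)\le P(A_{P,Q})-Q(A_{P,Q})+2k/n$.
\item The class $\cT_k$ has at most $n^{O(kd^2)}$ traces on any $n$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $A=A_{P,Q}$. The floors lower each sum in the definition of $A$ by at most $k$. So $P(x)-Q(x)\ge-kF(x)/n$ on $A$, and $P(x)-Q(x)\le kF(x)/n$ off $A$. In both cases,
\[\max\{P(x)-Q(x),0\}\le(P(x)-Q(x))\mathbf 1_A(x)+kF(x)/n.\]
Integrating and using $\int F\le P(\BR^d)+Q(\BR^d)\le2$ proves the first part.

For the second part, fix $n$ points and fix the sizes of $P$ and $Q$. List the members of $P$ and then those of $Q$ as $e^{\phi_1},\dots,e^{\phi_r}$, where $r\le2k$ and each $\phi_i$ is a quadratic polynomial. Then
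\[
\Big\lfloor\frac{n\,e^{\phi_i(x)}}{F(x)}\Big\rfloor=\#\big\{t\in[n]:\ \phi_i(x)-\phi_j(x)\ge\log(t/n)\text{ for all }j\in[r]\big\}.
\]
The trace of $A_{P,Q}$ is thus determined by at most $4k^2n^2$ inequalities, one for each $i,j,t$ and each of the $n$ points $x$. These inequalities are affine in the coefficients of $\phi_1,\dots,\phi_r$, of which there are at most $6kd^2$. By Fact~\ref{fact:cells}, summed over the possible sizes, $\cT_0$ has at most $(k+1)^2(4k^2n^2+1)^{6kd^2}$ traces. A test in $\cT_k$ involves $2k$ ellipsoids as well, which multiplies the count by at most $(n+1)^{6kd^2}$. Since $k\le n$, the total is $n^{O(kd^2)}$.
\end{proof}

\subsection{Completion of Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C$ be a large universal constant, and take $n\ge2$ with
\begin{equation}\label{eq:n}
n\ge C\left(\frac{kd^2\log n+\log(1/\beta)}{\alpha^2}+\frac{kd^2\log n+k\log(1/\delta)+\log(1/\beta)}{\alpha\eps}\right).
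\end{equation}
This has the form $n\ge a\log n+b$ with $a=Ckd^2(\frac1{\alpha^2}+\frac1{\alpha\eps})$. Since $a\log n\le n/2+a\log(2a)$, it holds for all $n\ge2a\log(2a)+2b$, which is the sample size in the theorem. It also implies $n\ge2d$ and $n\ge44k/\alpha$.

\emph{Privacy.} By Lemmas~\ref{lem:delete} and~\ref{lem:list}, Lemma~\ref{lem:select} applies. So $\hat P$ is $(\eps,\delta)$-DP, and so is $\tilde\cD$, which is a function of $\hat P$ alone.

\emph{Accuracy.} Choose a $k$-GMM within $\OPT(\cD)+1/n$ of $\cD$. Replace each component by a member of $\cG$ within distance $1/n$, merge equal components, round the weights down to multiples of $1/n$, and drop those that become zero. The result is a candidate $P^*$ with
\[|\cD(B)-P^*(B)|\le\tau:=\OPT(\cD)+3k/n\qquad\text{for all Borel sets }B.\]
By \eqref{eq:n}, each of the following two bounds fails with probability at most $\beta/2$:
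\[
\sup_{T\in\cT_k}|\bX(T)-\cD(T)|\le\frac\alpha4,\qquad\qquad\cS(\hat P,\bX)\le\cS(P^*,\bX)+\frac{\alpha n}4.
\]
The first uses Fact~\ref{fact:vc} and part 2 of Lemma~\ref{lem:tests}, and the second uses Lemma~\ref{lem:select}. Assume both hold. Then $|\bX(T)-P^*(T)|\le\tau+\alpha/4$ for every $T\in\cT_k$. Hence $\cS(P^*,\bX)\le n(\tau+\alpha/4)$ and $\cS(\hat P,\bX)\le n(\tau+\alpha/2)$. The set $A=A_{P^*,\hat P}$ lies in $\cT_0\subseteq\cT_{|\hat P|}$, so
\[
P^*(A)-\hat P(A)=\big(P^*(A)-\bX(A)\big)+\big(\bX(A)-\hat P(A)\big)\le2\tau+\frac{3\alpha}4.
\]
The output $\tilde\cD$ is a $k$-GMM, and $\tilde\cD(B)\ge\hat P(B)$ for every Borel set $B$ because $\hat P(\BR^d)\le1$. By part 1 of Lemma~\ref{lem:tests},
\[
\cD(B)-\tilde\cD(B)\le\tau+P^*(B)-\hat P(B)\le3\tau+\frac{3\alpha}4+\frac{2k}n=3\,\OPT(\cD)+\frac{3\alpha}4+\frac{11k}n.
\]
Since $11k/n\le\alpha/4$, taking the supremum over $B$ gives $\TV(\cD,\tilde\cD)\le3\,\OPT(\cD)+\alpha$.
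\end{proof}

\end{document}
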